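# Derivative-Free Descent beyond Monotonicity: Dimension-Free Bounds on the Rate of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lu proved that a derivative-free descent method for the nonlinear complementarity problem converges linearly for smooth strongly monotone mappings. We ask how far monotonicity can be relaxed if the number of function evaluations is to remain independent of the dimension. Let $F$ be $L$-Lipschitz on a closed convex set $K$. Suppose that, for $0\le\lambda\le 2L$, the inverse of $F+N_K+\lambda I$ is Lipschitz with constant $1/\varphi(\lambda)$, where $\varphi$ is positive and 1-Lipschitz, and put $\Lambda=\int_0^{2L}d\lambda/\varphi(\lambda)$. We give a derivative-free method that halves the residual with at most $3e^{4\Lambda}$ evaluations. Conversely, if $\varphi$ is the exact modulus of some $L$-Lipschitz equation and $\Lambda\ge\ln 12$, then every deterministic method needs $\frac19e^{\Lambda}\ln(1/\varepsilon)$ evaluations to reach relative residual $\varepsilon$ on some high-dimensional unconstrained linear problem satisfying the same hypothesis.

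A sharper result holds when the increments of $F+N_K$ make an angle at most $\pi-\beta$ with those of the variable, $0<\beta<\pi/2$, and its inverse is $1/\mu$-Lipschitz. A projection method with power-law averaging then needs $O_\beta((L/\mu)^{2\pi/(3\beta)}\ln(1/\varepsilon))$ evaluations. This exponent is within a factor $4/3$ of the one known to be necessary for linear systems.

**Key words:** Nonlinear complementarity problems, derivative-free descent method, linear convergence, nonmonotone mappings, evaluation complexity.

**AMS subject classifications:** 90C33, 65K15, 90C60

## 1 Introduction

Given a nonempty closed convex set $K\subseteq\Re^n$ and a mapping $F:K\to\Re^n$, we look for $x\in K$ such that

$$0\in T(x):=F(x)+N_K(x), \tag{1.1}$$

where $N_K(x)$ is the normal cone. For $K=\Re^n_+$ this is the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

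For a box with possibly infinite bounds it is the mixed complementarity problem, and for $K=\Re^n$ it is a system of equations [7]. We measure progress by the residual $r(x):=\operatorname{dist}(0,T(x))$, which is determined by $x$, $F(x)$ and $K$.

A method is *derivative-free* if it learns about $F$ only by evaluating it. Linear convergence of derivative-free descent methods for the NCP was proved by Mangasarian and Solodov [13], by Yamada, Yamashita and Fukushima [21], and by Chen, Gao and Pan [4]. Gu and Lu [9] proved it for the merit functions $\Psi_{\theta p}$ of Hu, Huang and Chen [10]. All these results assume strong monotonicity, although uniqueness, error bounds and bounded level sets hold more generally, for instance for uniform P-functions. For smooth $F$ one can leave the monotone class by forming Jacobians with finite differences, but each costs $n$ evaluations. This leads to the question studied here: *which problems can be solved at a linear rate with a number of evaluations that does not depend on $n$, and how many evaluations are needed?*

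Let $L$ be the Lipschitz constant of $F$, let $1/\mu$ be that of $T^{-1}$, and put $\kappa=L/\mu$. The following is known.

- If $F$ is strongly monotone with modulus $\mu$, extragradient methods need $O(\kappa\ln(1/\varepsilon))$ evaluations [2, 20].
- A bound on $\kappa$ alone is useless. Linear systems with $\kappa=1$ can require $\Omega(n)$ evaluations [5].
- A small amount of nonmonotonicity is harmless. For $\rho$-cohypomonotone problems, dimension-free bounds are available when $\rho L<1$; see [1] and the earlier work [6, 17].
- For linear systems with a normal matrix whose eigenvalues satisfy $|\arg z|\le\pi-\beta$, Chen, Epperly, Mahoney, Meyer and Urschel [3] recently showed that the complexity is $\Theta(\beta^{-2}\kappa^{\pi/(2\beta)}\ln(1/\varepsilon))$. Spectral arguments of this kind give local rates for smooth nonlinear equations [2].

Our answer is expressed through one number. Let $1/\varphi(\lambda)$ bound the Lipschitz constant of $(T+\lambda I)^{-1}$, with $\varphi$ positive and 1-Lipschitz, and set

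$$\Lambda:=\int_0^{2L}\frac{d\lambda}{\varphi(\lambda)}. \tag{1.2}$$

We prove three results. The upper bounds are global and do not assume that $F$ is differentiable.

1. The residual can be halved with at most $3e^{4\Lambda}$ evaluations. If only $L$ is known, $k$ halvings cost at most $3(k+1)e^{9\Lambda}$ evaluations (Theorem 3.1).

2. If $\varphi$ is the exact modulus of some $L$-Lipschitz equation and $\Lambda\ge\ln12$, then every deterministic method needs $\frac19e^\Lambda\ln(1/\varepsilon)$ evaluations on some high-dimensional normal linear system with this modulus (Theorem 4.1). For such $\varphi$, the logarithm of the cost per digit is therefore $\Theta(\Lambda)$. Nonlinearity, nonsmoothness and constraints together raise that cost at most to the fourth power, up to an absolute constant.

3. If the increments of $T$ make an angle at most $\pi-\beta$ with those of $x$, where $0<\beta<\pi/2$, then $O_\beta(\kappa^{2\pi/(3\beta)})$ evaluations halve the residual (Theorem 3.2). This is a nonlinear, constrained counterpart of the upper bound in [3], with an exponent larger by the factor $4/3$. The angle condition implies cohypomonotonicity with $\rho=\cos\beta/\mu$, so the requirement $\rho L<1$ would cover only $\kappa<1/\cos\beta$.

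The upper bounds apply in particular to NCPs with uniform P-functions and with $P_*$-functions. The hard problems in the lower bounds have $K=\Re^n$, so we claim no optimality for these two subclasses.

Several ingredients are borrowed. The first algorithm nests proximal point steps [18] along a continuation in $\lambda$; nested contractions were used for monotone equations by Gaponenko [8]. The second is a Grünwald–Letnikov discretization [12] of a fractional differential inclusion. Its analysis sums inequalities over pairs of iterates, as in the multiplier method of Zames and Falb [22], and uses the homotopy argument of Megretski and Rantzer [14]. The lower bound combines the resisting oracle of Nemirovsky [15] with the scaled relative graph of Ryu, Hannah and Yin [19].

Section 2 contains the definitions and the two algorithms. Their rates of convergence are established in Section 3. Section 4 gives the lower bounds, and Section 5 states what remains open.

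Throughout, $P_K$ is the Euclidean projection onto $K$, and $\|\cdot\|$ is the Euclidean norm. In Lemma 2.1(ii), Lemma 3.1, Theorem 3.1 and Corollary 3.1, the norm may also be any $\ell_q$-norm, $1\le q\le\infty$, provided $K$ is a box. In both cases $P_K$ is nonexpansive. We always assume that $F$ is $L$-Lipschitz on $K$, and we write $t_\pm=\max\{\pm t,0\}$.

## 2 Preliminaries

A pair $(z,w)$ is called an *increment* of $T$ if $z=x-x'$ and $w=v-v'$ for some $v\in T(x)$ and $v'\in T(x')$. Increments of $F$ are defined in the same way.

**Definition 2.1** *We say that*

*(i) $F$ is a uniform P-function with modulus $\mu>0$ if $\max_iz_iw_i\ge\mu\|z\|^2$ for all increments of $F$;*

*(ii) $F$ is a $P_*(\tau)$-function [11] if $(1+4\tau)\sum_i(z_iw_i)_+\ge\sum_i(z_iw_i)_-$ for all increments of $F$;*

*(iii) $T$ has angular gap $\beta\in(0,\pi/2)$ and modulus $\mu\ge0$ if all its increments satisfy*

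$$\langle w,z\rangle\ge-\cos\beta\,\|w\|\,\|z\|\qquad\text{and}\qquad\|w\|\ge\mu\|z\|.$$

**Definition 2.2** *A 1-Lipschitz function $\varphi:[0,2L]\to[0,\infty)$ is a profile of $T$ if*

$$\|w+\lambda z\|\ge\varphi(\lambda)\|z\| \tag{2.1}$$

*for all $\lambda\in[0,2L]$ and all increments $(z,w)$ of $T$. The number $\Lambda$ is then defined by (1.2).*

Condition (2.1) bounds the sensitivity of the Tikhonov-regularized problem to a constant perturbation of $F$. If $K$ is not a single point, the largest function satisfying (2.1) is an infimum of 1-Lipschitz functions, so it is a profile. We call it the *exact* profile.

**Lemma 2.1** *The following statements hold.*

*(i) If $F$ is strongly monotone with modulus $\mu$, then $\mu+\lambda$ is a profile, with $\Lambda=\ln(1+2L/\mu)$.*

*(ii) If $K$ is a box and $F$ is a uniform P-function with modulus $\mu$, then $T$ has a positive profile with $\Lambda\le\sqrt{2L/\mu}$.*

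*(iii) If $T$ has angular gap $\beta$ and modulus $\mu$, then for every $\lambda\ge0$ the operator $T+\lambda I$ has angular gap $\beta$ and modulus $\sin\beta\max\{\mu,\lambda\}$.*

*(iv) If $K$ is a box and $F$ is a $P_*(\tau)$-function with $\tau>0$, then $T$ has the angular gap given by $\cos\beta=2\tau/(1+2\tau)$.*

**Proof:** Part (i) follows from the monotonicity of $N_K$. For a box, $N_K$ is monotone in each coordinate. Hence passing from an increment of $F$ to a corresponding increment of $T$ does not decrease any product $z_iw_i$, and the inequalities in Definition 2.1(i), (ii) carry over to $T$.

For (ii), let $z\ne0$, choose $i$ with $z_iw_i\ge\mu\|z\|^2$, and put $t=|z_i|/\|z\|\in(0,1]$. Then

$$\|w+\lambda z\|\ge|w_i|+\lambda|z_i|\ge(\mu/t+\lambda t)\|z\|.$$

So $\varphi(\lambda)=\min_{0<t\le1}(\mu/t+\lambda t)$ is a positive profile. Since $\varphi(\lambda)\ge2\sqrt{\mu\lambda}$, integration gives the bound.

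For (iii), let $z\neq0$ and write $w=tz+w^\perp$ with $w^\perp\perp z$. The angle condition is equivalent to $t\|z\|\ge-\cot\beta\,\|w^\perp\|$, and this is preserved when $t$ increases. Moreover,

$$\|w+\lambda z\|^2\ge\|w\|^2-2\lambda\cos\beta\,\|w\|\|z\|+\lambda^2\|z\|^2\ge\sin^2\beta\,\max\{\|w\|,\lambda\|z\|\}^2 .$$

For (iv), put $S_\pm=\sum_i(z_iw_i)_\pm$. The inequality $S_-\le(1+4\tau)S_+$ is equivalent to $S_--S_+\le\frac{2\tau}{1+2\tau}(S_++S_-)$, and $S_++S_-\le\|w\|\|z\|$. □

The first algorithm uses a mesh $0=\lambda_0<\lambda_1<\dots<\lambda_m=2L$ and procedures $H_0,\dots,H_m$. Each procedure takes a triple $(x,a,v)$ with $x\in K$, $a\in N_K(x)$ and $v\in\Re^n$.

- $H_m$ computes $y=x+(a-v)/(2L)$ and $x'=P_K(y)$, and returns
$$\bigl(x',\ 2L(y-x'),\ F(x')-F(x)\bigr).$$
- For $j<m$, $H_j$ computes $(x',a',\tilde v)=H_{j+1}(H_{j+1}(H_{j+1}(x,a,v)))$ and tests whether
$$3(\lambda_{j+1}-\lambda_j)\|x'-x\|\le\|\tilde v-v\|. \tag{2.2}$$
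If so, it returns $\bigl(x',\ a',\ \tilde v-(\lambda_{j+1}-\lambda_j)(x'-x)\bigr)$. Otherwise all pending calls are abandoned, and we say that the interval $[\lambda_j,\lambda_{j+1}]$ *fails*.

**Algorithm 2.1** *(Nested Descent).*

**Step 0** *Choose $x^0\in K$ and a mesh. Set $k:=0$.*

**Step 1** *Choose $a^k\in N_K(x^k)$ such that $v^k:=F(x^k)+a^k$ has norm $r(x^k)$. Stop if $v^k=0$.*

**Step 2** *Call $H_0(x^k,a^k,v^k)$. If an interval fails, add its midpoint to the mesh and repeat Step 2.*

**Step 3** *Let $x^{k+1}$ be the first component of the output. Set $k:=k+1$ and go to Step 1.*

For the second algorithm, fix $\nu\in(0,1)$ and define $b_j$ by $(1-\zeta)^\nu=1-\sum_{j\ge1}b_j\zeta^j$. Thus $b_1=\nu$ and $b_{j+1}=\frac{j-\nu}{j+1}b_j$. These weights are positive, sum to one, and decay like $j^{-1-\nu}$.

**Algorithm 2.2** *(Descent with Power-Law Averaging).*

**Step 0** *Choose $\nu\in(0,1)$, $h>0$ and $x^0\in K$.*

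**Step 1** *Choose $v^0\in T(x^0)$ of norm $r(x^0)$. Stop if $v^0=0$. Set $k:=1$.*

**Step 2** *Compute*

$$y^k=x^0+\sum_{j=1}^{k-1}b_j(x^{k-j}-x^0)-hF(x^{k-1}),\qquad x^k=P_K(y^k),\qquad v^k=F(x^k)+\frac{y^k-x^k}{h}.$$

**Step 3** *If $\|v^k\|\le\frac12\|v^0\|$, end the current cycle: set $x^0:=x^k$ and go to Step 1. Otherwise set $k:=k+1$ and go to Step 2.*

Step 2 uses one new evaluation and one projection, and it produces $v^k\in T(x^k)$.

The following result will be used only in Theorem 4.2. It is the upper estimate of the Green function in [3, Theorem 1.9], whose angle is our $2\beta$, combined with the Bernstein–Walsh inequality.

**Theorem 2.1** *Let $\kappa\ge600$, $0<\beta\le\pi$ and $\Pi=\{te^{i\omega}:1/\kappa\le t\le1,\ |\omega|\le\pi-\beta\}$. Every polynomial $f$ of degree at most $N$ with $f(0)=1$ satisfies*

$$\max_\Pi|f|\ge\exp\Bigl(-\tfrac{10}{\pi^2}\,\beta^2\kappa^{-\pi/(2\beta)}N\Bigr).$$

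## 3 The Rate of Convergence

Firstly, we analyze Algorithm 2.1. Put $G_j(x,a):=F(x)+a+\lambda_jx$.

**Lemma 3.1** *Let $\varphi$ be a profile of $T$. A call of $H_j$ uses at most $3^{m-j}$ new evaluations. If $H_j(x,a,v)$ returns $(x',a',v')$, then $a'\in N_K(x')$ and*

$$v'-v=G_j(x',a')-G_j(x,a),\qquad\|v'\|\le\tfrac12\|v\|. \tag{3.1}$$

*The interval $[\lambda_j,\lambda_{j+1}]$ can fail only if $\varphi(\lambda_{j+1})<3(\lambda_{j+1}-\lambda_j)$.*

**Proof:** The count and the inclusion follow from the definitions. We prove (3.1) by downward induction.

For $j=m$ we have $a'+2Lx'=a+2Lx-v$, which gives the identity. Since $x=P_K(x+a/(2L))$, we get $\|x'-x\|\le\|v\|/(2L)$. Hence $\|v'\|=\|F(x')-F(x)\|\le\frac12\|v\|$.

For $j<m$, the three inner calls give

$$\tilde v-v=G_{j+1}(x',a')-G_{j+1}(x,a),\qquad\|\tilde v\|\le\tfrac18\|v\|. \tag{3.2}$$

Subtracting $(\lambda_{j+1}-\lambda_j)(x'-x)$ proves the identity in (3.1). By (2.2),

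$$\|v'\|\le\|\tilde v\|+\tfrac13\|\tilde v-v\|\le\bigl(\tfrac18+\tfrac13\cdot\tfrac98\bigr)\|v\|=\tfrac12\|v\|.$$

Finally, (3.2) and (2.1) give $\|\tilde v-v\|\ge\varphi(\lambda_{j+1})\|x'-x\|$, which proves the last assertion. □

**Theorem 3.1** *Suppose that $F$ is $L$-Lipschitz on $K$ and that $T$ has a positive profile $\varphi$. Then (1.1) has a unique solution $x^*$. With either initial mesh below, Algorithm 2.1 is well defined and*

$$r(x^{k+1})\le\tfrac12r(x^k),\qquad\|x^k-x^*\|\le2^{-k}r(x^0)/\varphi(0).$$

*(i) If the mesh is obtained from $2L$ by iterating $\lambda\mapsto(\lambda-\varphi(\lambda)/3)_+$, then each iteration uses at most $3e^{4\Lambda}$ evaluations.*

*(ii) If the initial mesh is $\{0,2L\}$, then $x^k$ is obtained with at most $3(k+1)e^{9\Lambda}$ evaluations in total.*

**Proof:** In case (i), no interval fails, by Lemma 3.1. Every interval except possibly the leftmost has the form $[\lambda-\varphi(\lambda)/3,\lambda]$. Since $\varphi$ is 1-Lipschitz, such an interval contributes at least

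$$\int_0^{\varphi(\lambda)/3}\frac{dt}{\varphi(\lambda)+t}=\ln\frac43$$

to $\Lambda$. Thus $m\le1+\Lambda/\ln(4/3)$, and $3^m\le3e^{4\Lambda}$.

In case (ii), Lemma 3.1 shows that $\varphi<4\ell$ throughout any failed interval of length $\ell$. Each of its halves therefore contributes more than $1/8$ to $\Lambda$. When $m\ge2$, every interval of the mesh is such a half. So $m$ has a largest value $\bar m\le\max\{1,8\Lambda\}$, and $3^{\bar m}\le3e^{9\Lambda}$. The abandoned calls of $H_0$ occur at distinct values $m<\bar m$. Together with the evaluation of $F(x^0)$, they cost at most $3^{\bar m}$. This proves the count.

By (3.1) with $j=0$, a completed call returns a vector in $T(x^{k+1})$ of norm at most $\frac12r(x^k)$. By (2.1),

$$\varphi(0)\|x^k-x^l\|\le r(x^k)+r(x^l).$$

Hence the iterates either stop at a solution or converge. Their limit is a solution because the graph of $T$ is closed. Uniqueness and the error estimate follow from (2.1) with $\lambda=0$. □

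For the NCP and the Euclidean norm, every $v\in T(x)$ satisfies $|\min\{x_i,F_i(x)\}|\le|v_i|$. So [9, Lemma 3.1] gives $\Psi_{\theta p}(x)\le8r(x)^2$ for all $p>1$ and $\theta\in(0,1]$, and all these merit functions converge R-linearly to zero along the iterates. Lemma 2.1(ii) yields the following special case.

**Corollary 3.1** *Let $K$ be a box and let $F$ be an $L$-Lipschitz uniform P-function with modulus $\mu$. Then each iteration of Algorithm 2.1, with the mesh of Theorem 3.1(i), uses at most $3\exp(6\sqrt{L/\mu})$ evaluations.*

Secondly, we turn to operators with an angular gap. By Lemma 2.1(iii), they have a profile with $\Lambda=(1+\ln2\kappa)/\sin\beta$ when $\kappa=L/\mu\ge1$. Theorem 3.1 thus gives the exponent $4/\sin\beta$. To come close to $\pi/(2\beta)$, we use the angle condition for all pairs of iterates at once.

For $u\in\ell^2(\mathbb Z;\Re^n)$, let $\hat u(\zeta)=\sum_ku_k\zeta^k$ with $\zeta=e^{i\omega}$. For $s\ge0$ define

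$$\langle w,u\rangle_s:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\zeta|^s\operatorname{Re}\bigl(\hat u(\zeta)^*\hat w(\zeta)\bigr)\,d\omega,\qquad[u]_s:=\langle u,u\rangle_s^{1/2}.$$

Then $[u]_0$ is the $\ell^2$-norm, and

$$[u]_t\le2^{(t-s)/2}[u]_s\quad(s\le t),\qquad\langle w,u\rangle_1\le[w]_{1-\nu}[u]_{1+\nu}. \tag{3.3}$$

We write $(\Delta_ju)_k=u_k-u_{k-j}$ and $(D^\nu u)_k=u_k-\sum_{j\ge1}b_ju_{k-j}$. The symbol of $D^\nu$ is $(1-\zeta)^\nu$. Put

$$B_\nu:=\frac1{\cos(\pi\nu/2)\sqrt{\Gamma(2+\nu)\Gamma(2-\nu)}},\qquad\delta:=\cos\frac{\pi\nu}2-B_\nu\cos\beta. \tag{3.4}$$

We shall twice use Euler's product

$$\frac{\Gamma(t+a)\Gamma(t-a)}{\Gamma(t)^2}=\prod_{i\ge0}\Bigl(1-\frac{a^2}{(t+i)^2}\Bigr)^{-1},\qquad t>a\ge0. \tag{3.5}$$

**Lemma 3.2** *Let $u,w\in\ell^2(\mathbb Z;\Re^n)$ satisfy*

$$\langle w_k-w_l,u_k-u_l\rangle\ge-\cos\beta\,\|w_k-w_l\|\,\|u_k-u_l\|\qquad\text{for all }k,l.$$

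*Then, for every $\nu\in(0,1)$,*

$$\langle w,u\rangle_1\ge-B_\nu\cos\beta\,[w]_{1-\nu}[u]_{1+\nu}.$$

**Proof:** Let $0<s<2$. By the beta integral [16, (5.12.5)], the $j$th Fourier coefficient of $|1-\zeta|^s$ is

$$\frac{(-1)^j\,\Gamma(1+s)}{\Gamma(1+s/2+j)\,\Gamma(1+s/2-j)}.$$

For $j\ge1$, the reflection formula shows that this equals $-c_s(j)$, where

$$c_s(j):=\frac{\Gamma(1+s)\sin(\pi s/2)}{\pi}\cdot\frac{\Gamma(j-s/2)}{\Gamma(j+1+s/2)}>0 .$$

The coefficients are summable and the function vanishes at $\zeta=1$. Therefore $|1-\zeta|^s=\sum_{j\ge1}c_s(j)|1-\zeta^j|^2$, and Parseval's identity gives

$$\langle w,u\rangle_s=\sum_{j\ge1}c_s(j)\langle\Delta_jw,\Delta_ju\rangle_0. \tag{3.6}$$

Let $R(t)$ denote the expression (3.5) with $a=\nu/2$. It decreases in $t$, so

$$\frac{c_1(j)^2}{c_{1-\nu}(j)\,c_{1+\nu}(j)}=B_\nu^2\,\frac{R(j+3/2)}{R(j-1/2)}\le B_\nu^2.$$

The hypothesis gives $\langle\Delta_jw,\Delta_ju\rangle_0\ge-\cos\beta\,[\Delta_jw]_0[\Delta_ju]_0$. Hence

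$$\langle w,u\rangle_1\ge-B_\nu\cos\beta\sum_{j\ge1}\sqrt{c_{1-\nu}(j)}\,[\Delta_jw]_0\cdot\sqrt{c_{1+\nu}(j)}\,[\Delta_ju]_0 .$$

The Cauchy–Schwarz inequality and (3.6) complete the proof. □

**Lemma 3.3** *If $0<\beta<\pi/2$ and $\nu=3\beta/(2\pi)$, then $\delta>0$.*

**Proof:** Put $t=\pi\nu/2$, so that $\beta=4t/3$. We must show that

$$\cos^2t\,\sqrt{\Gamma(2+\nu)\Gamma(2-\nu)}>\cos(4t/3).$$

On $(-\pi/2,\pi/2)$ we have $-\ln\cos t=\sum_{k\ge1}d_kt^{2k}$, with $d_1=1/2$ and all $d_k>0$. Since $(16/9)^k>2$ for $k\ge2$,

$$\ln\frac{\cos^2t}{\cos(4t/3)}=\sum_{k\ge1}d_k\bigl((16/9)^k-2\bigr)t^{2k}\ge-\frac{t^2}9>-0.28\,\nu^2 .$$

On the other hand, (3.5) gives

$$\tfrac12\ln\bigl(\Gamma(2+\nu)\Gamma(2-\nu)\bigr)\ge\tfrac12\Bigl(\frac{\pi^2}6-1\Bigr)\nu^2>0.32\,\nu^2.$$

Adding the two inequalities proves the claim. □

Thirdly, we embed one cycle of Algorithm 2.2 in a family of recursions. Fix $v^0=F(x^0)+a^0\in T(x^0)$. Given $\lambda\ge0$ and an input sequence $e=(e_k)_{k\ge1}$, define $x^k=x^0+u_k\in K$ and $a^k\in N_K(x^k)$ by

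$$(1+\lambda)u_k+ha^k=\sum_{j=1}^{k-1}b_ju_{k-j}-hF(x^{k-1})+hv^0+e_k,\qquad k\ge1. \tag{3.7}$$

Each step amounts to one projection onto $K$. Thus $(x^k,a^k)$ exists, is unique, and depends only on $e_1,\dots,e_k$. Put

$$v^k=F(x^k)+a^k,\qquad w_k=h(v^k-v^0)+\lambda u_k,\qquad g_k=h\bigl(F(x^k)-F(x^0)\bigr),$$

and extend $u,w,g,e$ by zero to $k\le0$. Then (3.7) becomes

$$D^\nu u+w=\Delta_1g+e. \tag{3.8}$$

**Proposition 3.1** *Let $T$ have angular gap $\beta$ and modulus $\mu>0$. Suppose that $\delta>0$ and $h=\delta/(8L)$, and define $\eta>0$ by $\eta^\nu=h\mu\sin\beta/10$. Then, for $\lambda=0$ and every $e\in\ell^2$, the sequences $u$ and $w$ belong to $\ell^2$ and*

$$[w-e]_0\le\frac17[e]_0+\frac6\delta\,\eta^{(\nu-1)/2}[e]_{1-\nu}. \tag{3.9}$$

**Proof:** *(a) The estimate holds for every $\lambda\ge0$, provided that $u\in\ell^2$.*

In this case $g,w\in\ell^2$, by the Lipschitz condition and (3.8). For all integers $k,l$, the pair $(u_k-u_l,(w_k-w_l)/h)$ is an increment of $T+(\lambda/h)I$. By Lemma 2.1(iii), Lemma 3.2 applies to $u$ and $w$, and

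$$h\mu\sin\beta\,[u]_0\le[w]_0. \tag{3.10}$$

Put $\xi=\Delta_1g+e$. By (3.8), $[w]_{1-\nu}\le[\xi]_{1-\nu}+[u]_{1+\nu}$. Also $\operatorname{Re}(1-\zeta)^\nu\ge\cos(\pi\nu/2)|1-\zeta|^\nu$. Using (3.3) and Lemma 3.2, we obtain

$$
\begin{aligned}
\cos\frac{\pi\nu}2\,[u]_{1+\nu}^2&\le\langle D^\nu u,u\rangle_1=\langle\xi,u\rangle_1-\langle w,u\rangle_1\\
&\le[\xi]_{1-\nu}[u]_{1+\nu}+B_\nu\cos\beta\,\bigl([\xi]_{1-\nu}+[u]_{1+\nu}\bigr)[u]_{1+\nu}.
\end{aligned}
$$

Since $\delta>0$, we have $B_\nu\cos\beta<1$. Therefore $\delta[u]_{1+\nu}\le2[\xi]_{1-\nu}$.

The Lipschitz condition gives $[\Delta_1g]_0\le hL[\Delta_1u]_0=hL[u]_2$. By (3.3),

$$[\Delta_1g]_{1-\nu}\le2hL[u]_{1+\nu}=\frac\delta4[u]_{1+\nu},\qquad[\Delta_1g]_0\le2hL[u]_{2\nu}\le\frac14[u]_{2\nu}.$$

The first of these inequalities yields

$$[u]_{1+\nu}\le\frac4\delta[e]_{1-\nu}. \tag{3.11}$$

The second, together with (3.8), yields $[w-e]_0\le\frac54[u]_{2\nu}$. Since $t^{2\nu}\le\eta^{2\nu}+\eta^{\nu-1}t^{1+\nu}$ for all $t\ge0$, it follows from (3.10) and (3.11) that

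$$
\begin{aligned}
[w-e]_0&\le\frac54\Bigl(\eta^\nu[u]_0+\eta^{(\nu-1)/2}[u]_{1+\nu}\Bigr)\\
&\le\frac18\bigl([w-e]_0+[e]_0\bigr)+\frac5\delta\,\eta^{(\nu-1)/2}[e]_{1-\nu}.
\end{aligned}
$$

This implies (3.9). Combining (3.9), (3.10) and (3.3), we also get

$$[u]_0\le C[e]_0, \tag{3.12}$$

with a constant $C$ independent of $\lambda$ and $e$.

*(b) The sequence $u$ belongs to $\ell^2$.*

Call $\lambda\ge0$ *good* if every $e\in\ell^2$ produces $u\in\ell^2$. Let $u^{(N)}$ be the truncation of $u$ to the indices $k\le N$. Subtract $ha^0$ from both sides of (3.7), take the inner product with $u_k$, and use the monotonicity of $N_K$. This gives

$$(1+\lambda)\|u_k\|\le\sum_{j\ge1}b_j\|u_{k-j}\|+hL\|u_{k-1}\|+\|e_k\|.$$

Hence $(\lambda-hL)[u^{(N)}]_0\le[e]_0$ for all $N$. As $hL\le1/8$, the value $\lambda=1$ is good.

Now let $\lambda$ be good, and let $\lambda'\ge0$ satisfy $|\lambda'-\lambda|\le1/(2C)$. Let $u$ be produced by $\lambda'$ and $e\in\ell^2$. Its first $N$ terms are also produced by $\lambda$ and the input $e+(\lambda-\lambda')u^{(N)}$. By (3.12),

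$$[u^{(N)}]_0\le C[e]_0+\tfrac12[u^{(N)}]_0\qquad\text{for all }N.$$

So $\lambda'$ is good. After finitely many such steps we find that $0$ is good, and (a) applies. □

Finally, a particular input gives the rate of Algorithm 2.2.

**Theorem 3.2** *Suppose that $F$ is $L$-Lipschitz on $K$ and that $T$ has angular gap $\beta\in(0,\pi/2)$ and modulus $\mu>0$. Put $\kappa=L/\mu$. Choose $\nu\in(0,1)$ so that $\delta>0$ in (3.4), and let $h=\delta/(8L)$. Then every cycle of Algorithm 2.2 at least halves the residual, and it ends after at most*

$$N=\left\lceil\Bigl(\frac{43}{\delta\sqrt\nu}\Bigr)^{2/(1-\nu)}\Bigl(\frac{80\,\kappa}{\delta\sin\beta}\Bigr)^{1/\nu}\right\rceil$$

*evaluations. The end points of the cycles converge R-linearly to the unique solution. The choice $\nu=3\beta/(2\pi)$ is always admissible, and for $\kappa\ge1$ it gives $N=O_\beta(\kappa^{2\pi/(3\beta)})$.*

**Proof:** Take $\lambda=0$, let $e_k=-hv^0$ for $1\le k\le N$, and let $e_k=0$ otherwise. For $1\le k\le N$, recursion (3.7) is Step 2 of the algorithm, and $w_k-e_k=hv^k$.

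We have $[e]_0=h\|v^0\|\sqrt N$ and $\|\hat e(e^{i\omega})\|\le h\|v^0\|\min\{N,\pi/|\omega|\}$. Hence

$$[e]_{1-\nu}^2\le\frac{h^2\|v^0\|^2}{\pi}\int_0^\infty\omega^{1-\nu}\min\{N^2,\pi^2/\omega^2\}\,d\omega\le\frac{2\pi}\nu\,h^2\|v^0\|^2N^\nu .$$

Dividing (3.9) by $h\sqrt N$ gives

$$\min_{1\le k\le N}\|v^k\|\le\Bigl(\frac17+\frac{6\sqrt{2\pi}}{\delta\sqrt\nu}\,(\eta N)^{(\nu-1)/2}\Bigr)\|v^0\|.$$

Here $\eta^\nu=\delta\sin\beta/(80\kappa)$. By the choice of $N$, the factor in parentheses is at most $\frac17+\frac{6\sqrt{2\pi}}{43}<\frac12$. So the cycle ends within $N$ steps.

A unique solution $x^*$ exists by Lemma 2.1(iii) and Theorem 3.1, and $\|x-x^*\|\le r(x)/\mu$ for $x\in K$. The last assertion follows from Lemma 3.3. □

Algorithm 2.2 does not need to know $\mu$. The case $\mu=0$ can be handled by regularization.

**Corollary 3.2** *Suppose that $F$ is $L$-Lipschitz on $K$, that $T$ has angular gap $\beta$, and that (1.1) has a solution within a known distance $R$ of $x^0\in K$. For $0<\varepsilon\le1/2$, a point with $r(x)\le\varepsilon LR$ can be found with*

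$$O_\beta\bigl(\varepsilon^{-2\pi/(3\beta)}\ln(1/\varepsilon)\bigr)$$

*evaluations. For a $P_*(\tau)$-function on a box with $\tau>0$, the exponent is at most $\frac32\sqrt{1+2\tau}$.*

**Proof:** Let $x^*$ be such a solution and put $\bar x=P_K(x^0-F(x^0)/L)$. Then $\|\bar x-x^*\|\le2R$. Since $F(\bar x)-F(x^0)+L(x^0-\bar x)\in T(\bar x)$, we have $r(\bar x)\le6LR$.

Put $\lambda=\varepsilon L\sin\beta/6$ and $\tilde T(x)=T(x)+\lambda(x-\bar x)$. Its single-valued part is $2L$-Lipschitz. By Lemma 2.1(iii), $\tilde T$ has angular gap $\beta$ and modulus $\lambda\sin\beta$. By Theorem 3.2, Algorithm 2.2 started from $\bar x$ finds $\tilde v\in\tilde T(x)$ with $\|\tilde v\|\le\lambda R$ within the stated number of evaluations.

As $\lambda(x^*-\bar x)\in\tilde T(x^*)$, we get $\|x-x^*\|\le3R/\sin\beta$. Therefore

$$r(x)\le\|\tilde v\|+\lambda\|x-\bar x\|\le6\lambda R/\sin\beta=\varepsilon LR.$$

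For a $P_*(\tau)$-function, Lemma 2.1(iv) gives $\beta^2/2\ge1-\cos\beta=1/(1+2\tau)$, which proves the last assertion. □

## 4 Lower Bounds

In this section $K=\Re^n$ and $x^0=0$. A *deterministic method* chooses each evaluation point, and its output, as an arbitrary function of the values of $F$ seen so far. It may know $n$, $L$ and $\varphi$.

Call $\varphi$ *realizable* if $\varphi(\lambda)=\operatorname{dist}(-\lambda,\Sigma_0)$ on $[0,2L]$ for some nonempty compact set $\Sigma_0\subseteq\{z\in\mathbb C:|z|\le L\}$. The exact profile of every $L$-Lipschitz equation is realizable. Indeed, associate with each increment $(z,w)$, $z\neq0$, the complex number $\zeta$ whose modulus is $\|w\|/\|z\|$ and whose argument is the angle between $w$ and $z$, as in [19]. Then $\|w+\lambda z\|=|\zeta+\lambda|\,\|z\|$, and we take $\Sigma_0$ to be the closure of the set of these numbers.

We first reduce the problem to polynomial approximation, following [15].

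**Lemma 4.1** *Let $\Sigma\subset\mathbb C\setminus\{0\}$ be an infinite compact set that is symmetric about the real axis and contains $L$. For $N\ge1$, let $E_N$ be the minimum of $\max_\Sigma|f|$ over the real polynomials $f$ of degree at most $N$ with $f(0)=1$. Let $n\ge3N+3$. For every deterministic method using at most $N$ evaluations, there is a mapping $F(x)=Mx-b$, with $M$ real and normal and with spectrum in $\Sigma$, such that $r(0)=1$ and the output $x$ satisfies $r(x)\ge E_N$.*

**Proof:** The admissible polynomials form an affine space of dimension $N$. Apply the optimality condition for the convex function $f\mapsto\max_\Sigma|f|^2$, together with Carathéodory's theorem. This gives points $z_0,\dots,z_N\in\Sigma$ and weights $\sigma_i\ge0$ with sum one such that

$$\sum_i\sigma_i|f(z_i)|^2\ge E_N^2>0\qquad\text{for every admissible }f.$$

Let $M_0$ be the matrix $\operatorname{diag}(z_0,\dots,z_N)$, regarded as a real operator on $\mathbb C^{N+1}=\Re^{2N+2}$, and let $b_0=(\sqrt{\sigma_i})_i$. Then $\|b_0\|=1$, and $\|f(M_0)b_0\|\ge E_N$ for every admissible $f$.

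Put $V_0=\{0\}$ and $V_j=\operatorname{span}\{b_0,\dots,M_0^{j-1}b_0\}$. Since $M_0$ is invertible and $E_N>0$, we have $\dim V_j=j$ for $j\le N$. After an orthogonal change of coordinates, $V_j$ is spanned by the first $j$ coordinate vectors. We take

$$F(x)=Q(M_0Q^Tx-b_0)+L(x-QQ^Tx),$$

where $Q$ has orthonormal columns $q_1,\dots,q_{2N+2}\in\Re^n$. The linear part of $F$ is normal and has its spectrum in $\Sigma$.

The columns are chosen as the method runs. When it selects its $j$th point $y^j$, choose $q_j$ orthogonal to $q_1,\dots,q_{j-1}$ and to $y^1,\dots,y^j$. When it outputs $y^{N+1}$, choose the remaining columns orthogonal to $y^1,\dots,y^{N+1}$. This is possible because $n\ge3N+3$.

Then $Q^Ty^j\in V_{j-1}$ and $M_0Q^Ty^j-b_0\in V_j$. So $F(y^j)$ depends only on $q_1,\dots,q_j$, and the construction is consistent. Finally, $Q^Ty^{N+1}\in V_N$, so $\|F(y^{N+1})\|\ge\|f(M_0)b_0\|\ge E_N$ for some admissible $f$. □

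**Theorem 4.1** *Let $\varphi$ be realizable with $\varphi(0)>0$. Consider a deterministic method that uses at most $N\ge1$ evaluations in dimension $n\ge3N+3$. Suppose that it achieves $r(x)\le\varepsilon r(0)$ for all $L$-Lipschitz affine equations with a normal matrix and profile $\varphi$.*

*(i) If $\varphi$ is positive and $\Lambda\ge\ln12$, then $N\ge\frac19e^\Lambda\ln(1/\varepsilon)$.*

*(ii) If $\varphi$ has a zero, then $\varepsilon\ge1$.*

**Proof:** Let

$$\Sigma=\{z\in\mathbb C:\ |z|\le L,\ |z+\lambda|\ge\varphi(\lambda)\text{ for all }\lambda\in[0,2L]\}.$$

This set is compact and symmetric about the real axis. It contains $\Sigma_0$ and $L$, but not $0$. Every normal matrix with spectrum in $\Sigma$ has norm at most $L$ and profile $\varphi$.

For $z_0\in\Sigma\setminus\{L\}$, consider the circle through $z_0$ and $L$ with center on the real axis. Let $A(z_0)$ be the part of this circle on which $\operatorname{Re}z\ge\operatorname{Re}z_0$. It is an arc from $z_0$ through $L$ to $\bar z_0$, or the whole circle if $z_0$ is real. On the circle, $|z|^2$ and $|z+\lambda|^2$ are affine functions of $\operatorname{Re}z$. The inequalities defining $\Sigma$ hold at $z_0$ and at $L$, so $A(z_0)\subseteq\Sigma$. In particular, $\Sigma$ is connected.

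If $\Sigma=\{L\}$, then $\varphi(\lambda)=L+\lambda$ and $\Lambda=\ln3$, which is excluded in both cases. Thus $\Sigma$ is infinite, and Lemma 4.1 gives $\varepsilon\ge E_N$.

**Case (ii):** If $\varphi(\lambda)=0$, then $\lambda>0$ and $-\lambda\in\Sigma$. The circle $A(-\lambda)$ surrounds the origin, so $E_N\ge1$ by the maximum principle.

**Case (i):** Let $U$ be the complement of $\Sigma$ in the Riemann sphere. It is the union of $\{|z|>L\}\cup\{\infty\}$ and of open discs centered at the points of $[-2L,0]$. So $U$ is connected and contains $[-\infty,0]$. Since $\Sigma$ is connected, $U$ is simply connected.

Let $\chi$ map the unit disc conformally onto $U$, with a pole of negative residue at $0$. By symmetry, $\chi$ commutes with conjugation. Hence $[-\infty,0]=\chi([0,\varrho])$ for some $\varrho\in(0,1)$ with $\chi(\varrho)=0$. The maximum principle applied to $\zeta^Nf(\chi(\zeta))$ gives

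$$E_N\ge\varrho^N. \tag{4.1}$$

We estimate $\varrho$ through the hyperbolic density $\gamma_U$ of $U$, normalized so that the unit disc has density $2/(1-|\zeta|^2)$. Fix $\lambda\in[0,2L]$ and choose $z_0\in\Sigma_0$ with $|z_0+\lambda|=\varphi(\lambda)$. We claim that

$$\gamma_U(-\lambda)\ge\frac{|L-z_0|}{(L+\lambda)\,|z_0+\lambda|}\ge\frac1{\varphi(\lambda)}-\frac1{L+\lambda}. \tag{4.2}$$

The second inequality is the triangle inequality. The first is trivial if $z_0=L$. Otherwise, use the coordinate $t=1/(L-z)$ and put $t_0=1/(L-z_0)$.

- If $z_0$ is real, the image of $U$ lies in a half-plane bounded by the line $\operatorname{Re}t=t_0$.
- If $z_0$ is not real, the image of $U$ lies in the plane slit along the two vertical half-lines that start at $t_0$ and $\bar t_0$ and point away from the real axis. This domain is the conformal image of the strip $|\operatorname{Im}s|<\pi/2$ under $t=\operatorname{Re}t_0+|\operatorname{Im}t_0|\sinh s$. The strip has density $1$ on the real axis.

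In both cases the larger domain has density $1/|t-t_0|$ at each of its real points $t$. Enlarging a domain decreases its density. Transforming back to the coordinate $z$ therefore proves the first inequality in (4.2).

The hyperbolic length of $[-\infty,0]$ equals that of $[0,\varrho]$. By (4.2),

$$\ln\frac{1+\varrho}{1-\varrho}\ge\int_0^{2L}\gamma_U(-\lambda)\,d\lambda\ge\Lambda-\ln3 .$$

Thus $1-\varrho\le6e^{-\Lambda}\le\frac12$, and so $\ln(1/\varrho)\le9e^{-\Lambda}$. Together with (4.1) and $\varepsilon\ge E_N$, this proves (i). □

The corresponding bound for an angular gap is due in substance to [3]. We record it in our setting.

**Theorem 4.2** *Let $0<\beta<\pi/2$ and $\kappa=L/\mu\ge600$. Consider a deterministic method that uses at most $N\ge1$ evaluations in dimension $n\ge3N+3$. If it achieves $r(x)\le\varepsilon r(0)$ for all $L$-Lipschitz affine equations with angular gap $\beta$ and modulus $\mu$, then*

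$$N\ge\tfrac25\,\kappa^{\pi/(2\beta)}\ln(1/\varepsilon).$$

**Proof:** Let $M$ be normal with eigenvalues $z_i$ in the set $\Sigma=L\Pi$, where $\Pi$ is as in Theorem 2.1. Let $y_i$ be the coordinates of $x\in\Re^n$ in an orthonormal eigenbasis. Then $\mu\|x\|\le\|Mx\|\le L\|x\|$, and

$$\langle Mx,x\rangle=\sum_i|y_i|^2\operatorname{Re}z_i\ge-\cos\beta\sum_i|z_i|\,|y_i|^2\ge-\cos\beta\,\|Mx\|\,\|x\|.$$

Now apply Lemma 4.1 and Theorem 2.1, using $10\beta^2/\pi^2\le5/2$. □

## 5 Some Final Remarks

For the class of Lipschitz problems with a given realizable profile and $\varphi(0)>0$, Theorems 3.1 and 4.1 show that a deterministic derivative-free method with a dimension-free linear rate exists if and only if $\Lambda$ is finite. When $\ln12\le\Lambda<\infty$, the optimal cost per digit lies between constant multiples of $e^\Lambda$ and $e^{4\Lambda}$. From this point of view, strong monotonicity is one way of keeping $\Lambda$ logarithmic in the condition number.

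The exponents $1$ and $4$ cannot be replaced by a single constant. For the profile $\mu+\lambda$, use the mesh $\{0,2L\}$, omit the test (2.2), and make $O(\ln\kappa)$ inner calls instead of three. The argument of Lemma 3.1 then contracts the residual by a factor $1-c/\kappa$ for an absolute constant $c>0$, so the cost per digit is $O(\Lambda e^\Lambda)$. For a small angular gap, on the other hand, Theorem 4.2 forces an exponent close to $\pi/2$.

We have not determined the exact exponent of $\kappa$ for nonlinear problems with angular gap $\beta$. It lies between $\pi/(2\beta)$ and the infimum of $1/\nu$ over all $\nu$ with $\delta>0$. This infimum is at most $2\pi/(3\beta)$, and it tends to $1$ as $\beta\to\pi/2$. Whether nonlinearity really increases the exponent is open. Our lower bounds also leave open whether Corollaries 3.1 and 3.2 are sharp for NCPs with uniform P-functions or $P_*$-functions. We have counted only evaluations, have not optimized the constants, and report no numerical experiments.

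## References

[1] A. Alacaoglu, D. Kim, S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, Proc. ICML, 2024.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, Proc. AISTATS, 2020; arXiv:2001.00602.

[3] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

[4] J.-S. Chen, H.-T. Gao, S.H. Pan, An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer–Burmeister merit function, J. Comput. Appl. Math. 232 (2009): 455–471.

[5] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] J. Diakonikolas, C. Daskalakis, M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, Proc. AISTATS, 2021.

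[7] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[8] Yu.L. Gaponenko, The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator, USSR Comput. Math. Math. Phys. 26 (1986).

[9] W.-Z. Gu, L.-Y. Lu, The linear convergence of a derivative-free descent method for nonlinear complementarity problems, manuscript dated October 9, 2013.

[10] S.L. Hu, Z.H. Huang, J.-S. Chen, Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems, J. Comput. Appl. Math. 230 (2009): 69–82.

[11] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[12] C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17 (1986): 704–719.

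[13] O.L. Mangasarian, M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Comput. Optim. Appl. 14 (1999): 5–16.

[14] A. Megretski, A. Rantzer, System analysis via integral quadratic constraints, IEEE Trans. Automat. Control 42 (1997): 819–830.

[15] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992): 153–175.

[16] F.W.J. Olver, D.W. Lozier, R.F. Boisvert, C.W. Clark (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

[17] T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, Math. Oper. Res. 27 (2002): 170–191.

[18] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976): 877–898.

[19] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022): 569–619.

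[20] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60 (1995): 237–252.

[21] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: G. Di Pillo, F. Giannessi (eds.), Nonlinear Optimization and Related Topics, Kluwer, Dordrecht, 2000, 463–489.

[22] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968): 89–108.
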